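\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\vspace{2ex}\noindent\textbf{#1}}
\newcommand{\gap}{\par\vspace{2ex}}

\begin{document}

\title{The Critical Mass of an Open Customs Union}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large an open customs union must be to bring about global free trade without transfers. The economy is smooth, competitive and quasi-linear, with one world market for each good. The numbers of countries and goods and the pattern of trade are arbitrary. The union sets optimal import and export taxes, and every outsider has a standing right to join it irrevocably. We measure the union's market share by slopes of excess demand, in the least favorable direction and at the least favorable prices. We prove that (i) if this share exceeds $\sqrt2-1\approx0.414$, every subgame perfect equilibrium yields global free trade, however the outsiders set their taxes, (ii) no smaller constant suffices, and (iii) no share below one suffices in general if accession needs consent or if external taxes are capped at pre-union levels. For linear economies with slopes proportional to size, we find the exact condition on sizes under which open access works for every trade pattern. If, in addition, countries consist of symmetric regions, free trade emerges from no agreement when every country is smaller than three fifths of the world, and never when one is larger.
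\end{abstract}

\section{Introduction}

Multilateral trade liberalization requires a consensus, and governments that could not reach one have turned to preferential agreements. Whether a group of willing countries can lead the others to global free trade is the central question in the debate on regionalism.

\emph{Open regionalism} proposes that it can, if the group admits anyone who accepts its rules (Bergsten 1997). Okada and Shirata (2021) identify what this proposal requires. In a linear economy with $n$ symmetric countries, a free trade agreement (FTA) stops growing if its members can reject applicants, and it covers the world if they cannot. They conclude that the World Trade Organization (WTO) should prescribe open access without consent.

Symmetry, however, removes the main obstacle. Symmetric countries all prefer free trade to a tariff war. Among asymmetric countries, some may win the war (Johnson 1953, Kennan and Riezman 1988), and an open door does not make them enter. The general theorems on reaching free trade, beginning with Kemp and Wan (1976), therefore rely on international transfers. We ask whether open access can do the work of those transfers, and how large an agreement must be for this purpose.

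We study a smooth competitive economy with quasi-linear preferences and one world market for each good. Countries may differ in size, tastes and technology. Demand and supply may be nonlinear, and goods may be substitutes or complements. A customs union chooses import and export taxes to maximize its members' total welfare. Outsiders decide in turn whether to join. Accession is irrevocable and needs no consent, and a country that declines is asked again whenever the union grows.

The relevant measure of size is a \emph{market share} defined by slopes of excess demand. With linear and separate markets, it is the union's share in the sum of all countries' slopes, in the market where this share is lowest. With nonlinear curves, the union's lowest slopes are compared with the outsiders' highest slopes.

Our main theorem states that a market share above
\[
\sqrt2-1\approx 0.414
\]
makes global free trade the outcome of every subgame perfect equilibrium. This holds for any number of countries and any pattern of trade. It holds even if the outsiders collude, pay each other, or commit to their taxes first. The constant is exact. Below it, there are linear economies with Nash taxes and arbitrarily small outsiders in which no equilibrium reaches free trade. Both the absence of consent and the freedom to set external taxes are needed. If members can reject applicants, or if external taxes are capped in the manner of GATT Article XXIV, no share below one guarantees free trade.

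More can be said in linear economies whose slopes are proportional to country size. We give a necessary and sufficient condition on sizes for open access to work under every trade pattern. It holds, for instance, if the union is as large as the largest outsider. If countries are also made up of symmetric regions, no initial union is needed. Free trade then emerges when every country is smaller than three fifths of the world, and it never emerges when one is larger.

The argument does not require that joining an agreement be immediately profitable, which is the key property in Okada and Shirata (2021). It is enough that, at every stage, \emph{some} outsider prefers global free trade to the current regime. We obtain this from an inequality for the outsiders' total welfare, which holds without solving the tariff game.

Apart from Okada and Shirata (2021), the closest works are Yi (1996) and Riezman (1999). Yi shows that open membership supports the global customs union in a symmetric oligopoly. Riezman shows in three-country examples that a union of small countries can offset a large country's market power and so help to attain free trade. That is the force at work here. To our knowledge, no earlier result gives a size at which it succeeds for arbitrarily many asymmetric countries and all trade patterns.

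Section~2 describes the economy, and Section~3 derives the welfare inequality. Section~4 contains the results on accession, which Section~5 illustrates. Section~6 returns to the literature and treats import tariffs alone and income effects. Section~7 concludes. All proofs are in the Appendices.

\section{The Economy}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of countries. There are $G$ goods and a numeraire, traded on a competitive world market without transport costs. Country $i$ obtains utility $U_i(m)+m^0$ from net imports $m\in\mathbb R^G$ of the goods and $m^0$ of the numeraire. Endowments and domestic production are incorporated in $U_i$. We assume that $U_i$ is twice continuously differentiable on $\mathbb R^G$ and that $-\nabla^2U_i$ lies between two positive multiples of the identity matrix $I$. We write $A\succeq A'$ if $A-A'$ is positive semidefinite.

Let $V_i(p)=\max_m\{U_i(m)-p\cdot m\}$. Country $i$'s import demand and its \emph{slope matrix} are
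\[
m_i(p)=-\nabla V_i(p),\qquad B_i(p)=\nabla^2V_i(p).
\]
The map $m_i$ is a bijection of $\mathbb R^G$, and $B_i(p)$ is positive definite. There is a unique free trade price $p^*$, given by $\sum_i m_i(p^*)=0$. We call the vectors $x_i=m_i(p^*)$ the \emph{trade pattern}.

Country $i$ levies trade taxes $t_i\in\mathbb R^G$, so that its domestic price is $p+t_i$ at the world price $p$. A positive entry for an imported good is a tariff, and a negative entry for an exported good is an export tax.\footnote{A result for all trade patterns needs both instruments. A country that exports only the numeraire is not hurt by tariffs on the other goods. Section~6.2 treats import tariffs alone.} The world price is the unique solution of $\sum_im_i(p+t_i)=0$. Country $i$'s \emph{gain} relative to free trade is
\begin{equation}
w_i=U_i(m_i)-p\cdot m_i-V_i(p^*),\qquad m_i=m_i(p+t_i).
\label{gain}
\end{equation}
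\emph{Global free trade} means that all taxes are zero. Every gain is then zero.

A \emph{customs union} $L\subseteq N$ has free internal trade and common external taxes $t_L$. It acts as one country with import demand $m_L=\sum_{i\in L}m_i$ and utility
\[
U_L(m)=\max\Big\{\sum_{i\in L}U_i(m_i):\sum_{i\in L}m_i=m\Big\}.
\]
Member $i$ receives $V_i(p+t_L)$ plus a share of the tax revenue. The shares are arbitrary, and the union makes no other payments. The union $N$ levies no taxes. The countries in $T=N\setminus L$ are the \emph{outsiders}.

\head{Definition 2.1.} A union $L$ has \emph{market share at least} $\alpha\in(0,1)$ if there is a positive definite matrix $Q$ such that
\begin{equation}
\sum_{i\in L}B_i(p)\succeq\alpha Q,\qquad \sum_{j\in T}B_j(p_j)\preceq(1-\alpha)Q
\label{share}
\end{equation}
for all prices $p$ and $(p_j)_{j\in T}$.
\gap

If \eqref{share} holds for $L$, it holds for every larger union. It places no restriction on the trade pattern.

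The economy is \emph{linear} if every $B_i$ is constant. Any positive definite matrices $B_i$ and any vectors $x_i$ that sum to zero define such an economy, and one may take $Q=\sum_iB_i$ in \eqref{share}. Markets are \emph{separate} if the $B_i$ are diagonal. Then \eqref{share} says that the union accounts for at least the fraction $\alpha$ of the sum of slopes in each market. The economy of Okada and Shirata (2021) is linear with separate markets.

A linear economy is \emph{proportional} if $B_i=y_iB$ for a common matrix $B$ and sizes $y_i>0$ that sum to one. The market share is then $y_L=\sum_{i\in L}y_i$. For a nonlinear example, suppose that $y_iB\preceq B_i(p)\preceq\kappa y_iB$ at all prices. Then \eqref{share} holds with some $\alpha>\sqrt2-1$ whenever $y_L>\kappa/(\kappa+\sqrt2)$.

Replacing $m$ by $Q^{-1/2}m$ and $p$ by $Q^{1/2}p$ changes no payoff. We therefore normalize $Q=I$, and $\sum_iB_i=I$ in linear economies. Throughout, $\Delta=p^*-p$.

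\section{The Non-cooperative Tariff Game}

Fix a union $L\ne\emptyset,N$ and the outsiders' taxes. Let $M(p)=\sum_{j\in T}m_j(p+t_j)$ be the outsiders' total imports. The union can induce any world price $p$ by a suitable $t_L$, and its welfare is then
\begin{equation}
U_L(-M(p))+p\cdot M(p).
\label{obj}
\end{equation}
This tends to $-\infty$ as $|p|\to\infty$, so a best response exists. Since $\nabla U_L(-M(p))=p+t_L$, every best response satisfies the optimal tariff formula (Graaff 1949)
\begin{equation}
t_L=-S^{-1}M(p),\qquad S=\sum_{j\in T}B_j(p+t_j).
\label{foc}
\end{equation}

Our first theorem assumes nothing about how the outsiders choose their taxes.

\head{Theorem 3.1.} Suppose that $L$ has market share at least $\alpha>\sqrt2-1$ and that $t_L$ is a best response to the outsiders' taxes. Let $x=\sum_{j\in T}x_j$. Then
\begin{equation}
\sum_{j\in T}w_j\le-\frac13\left(\frac1{1-\alpha}-\frac1{\sqrt2\,\alpha}\right)|x|^2\le0.
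\label{main}
\end{equation}
Moreover, $\sum_{j\in T}w_j<0$ unless all taxes are zero.
\gap

To see where the constant comes from, let $m$ be the outsiders' net imports from the union, and let $d=x-m$ be the contraction of this trade. The contraction moves prices in the outsiders' favor, which is worth at most $|m||d|/\alpha$ to them. Against this stand two costs. They pay the union at least $|m|^2/(1-\alpha)$ in taxes, and they bear a deadweight loss of at least $|d|^2/(2(1-\alpha))$. If they trade much, the first cost is high. If they trade little, the second is high. The costs exceed the benefit for all $(m,d)\neq0$ exactly when $\sqrt2\,\alpha>1-\alpha$.

The theorem covers every pure Nash equilibrium of the tariff game. It also covers outsiders who commit jointly to their taxes in order to influence the union's response, a tactic studied by Raimondos-M{\o}ller and Woodland (2000). Some outsiders may gain, but only if the others lose more.

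For the converse results we need the Nash equilibrium of a linear economy. The players, which we call \emph{blocs}, are the union, if there is one, and the individual outsiders. For a bloc $l$, let $B_l$, $x_l$ and $w_l$ be the sums over its members.

\head{Lemma 3.1.} Consider a linear economy with at least two blocs.
\begin{enumerate}[(i)]
\item The tariff game has a unique pure Nash equilibrium. It satisfies
\begin{gather}
t_l=x_l+B_l\Delta,\qquad \sum_lt_l=\sum_lB_lt_l=\Delta,\label{nash}\\
w_l=\Delta\cdot t_l-\tfrac12\left(\Delta\cdot B_l\Delta+t_l\cdot B_lt_l\right).\label{wl}
\end{gather}
\item Any vectors with $\sum_lt_l=\sum_lB_lt_l=\Delta$ form the Nash equilibrium for the trade pattern $x_l=t_l-B_l\Delta$.
\item In a proportional economy with two blocs, a bloc $l$ of size $y$ gains
\begin{equation}
w_l=\frac{5y-3}{8y(1-y)}\,|x_l|^2.
\label{two}
\end{equation}
\end{enumerate}

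Part (iii) is the linear form of the familiar result that a large enough country wins a bilateral tariff war (Kennan and Riezman 1988, Syropoulos 2002).

\section{Open Customs Unions}

The \emph{accession game} starts from a given union, possibly empty, and has the following rules.
\begin{enumerate}
\item The outsiders are called in a fixed order. Each joins the union or declines, knowing all earlier choices. Accession is irrevocable and needs no consent.
\item After every accession, the roll call begins again among the remaining outsiders. It ends when no outsider is left or all outsiders have declined in a row.
\item Taxes are set and trade takes place. The union's taxes are a best response to those of the outsiders.
\end{enumerate}
The first rule is the open-access rule without consent of Okada and Shirata (2021). They call each country once. The second rule, borrowed from Aumann and Myerson (1988), keeps the invitation open.

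We take the outcome of the third stage as given for each history, so the game is finite. Subgame perfect equilibria (SPE) may be mixed.

\head{Theorem 4.1.} Suppose that the initial union has market share at least $\alpha>\sqrt2-1$. Then every SPE yields global free trade with probability one. This holds for every order of moves, and even if the outsiders' taxes and any balanced transfers among the final outsiders depend arbitrarily on the history.
\gap

The proof works backward from the global union. Once further accession is known to end in free trade, each outsider can secure its free trade welfare by joining. All of them decline only if none is worse off than under free trade, and Theorem~3.1 rules this out. A rival union of outsiders changes nothing, provided that each of its members keeps the right to accede. It is one particular choice of taxes and transfers.

No threat is involved, since the union only levies the taxes that it prefers ex post. Nor is a majority needed. Suppose that the countries which prefer free trade to the status quo have a market share above $\sqrt2-1$. Then all of them gain by jointly founding an open union, even if every other country loses.

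In the rest of this section the economy is linear, taxes are those of Lemma~3.1 unless stated otherwise, and there are no transfers. We call $L$ a \emph{critical mass} if every SPE starting from $L$, or from any larger union, yields global free trade with probability one. We call $L\ne N$ a \emph{deadlock} if, with $L$ as the final union, some tax is nonzero and $w_j\ge0$ for every outsider $j$.

\head{Lemma 4.1.} $L$ is a critical mass if and only if no union $L'\supseteq L$ is a deadlock.
\gap

With one outsider in a proportional economy, \eqref{two} shows that a share above $2/5$ is enough. One might therefore suspect that $\sqrt2-1$ is needed only against outsiders who can collude and commit. It is needed even against small outsiders who act independently.

\head{Theorem 4.2.} Let $0<\alpha<\sqrt2-1$ and $\varepsilon>0$. There are a linear economy with separate markets and a union $L$ with the following properties.
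\begin{enumerate}[(i)]
\item In every market, $L$ has share $\alpha$ and each outsider has share at most $\varepsilon$.
\item In every SPE starting from $L$, global free trade has probability zero.
\end{enumerate}

In the construction, the outsiders trade with each other as well as with the union. This trade leads them to choose, independently, almost the taxes that a cartel moving first would choose.

The next theorem changes the rules in two ways. Under \emph{consent}, accession requires a unanimous vote of the members, who share revenue equally and cast no weakly dominated votes. Under a \emph{cap}, the union's tax may not exceed, in absolute value, the highest tax that a member levies in the Nash equilibrium without a union. The cap is a lenient version of the restriction on external tariffs in Article XXIV.

\head{Theorem 4.3.} For every $\alpha\in(3/5,1)$, there is a linear economy with one good, a union of market share $\alpha$ and one outsider, in which no SPE yields global free trade
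\begin{enumerate}[(i)]
\item if accession requires consent, or
\item if accession is free but the union's tax is capped.
\end{enumerate}

Under consent, the union wins the tariff war and keeps the outsider out. Under the cap, a union of small countries cannot use its joint market power, so the outsider wins and stays out. Thus a WTO rule of open access can be defeated by the WTO's own limit on external tariffs.

The economies in Theorem~4.2 have slopes that vary across countries and goods. When slopes are proportional to size, much smaller unions can succeed, and we can say exactly which.

\head{Theorem 4.4.} Consider proportional economies with given sizes $y_1,\dots,y_n$. A union $L\ne\emptyset,N$ is a critical mass for every trade pattern if and only if
\begin{equation}
\Phi(L):=\sum_{j\notin L}\frac{(y_j-y_L)+|y_j-y_L|\sqrt{1-y_j^2}}{y_j}<1-y_L.
\label{phi}
\end{equation}
In particular, this holds if the union is at least as large as each outsider.
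\gap

Only outsiders larger than the union contribute positive terms to $\Phi(L)$. In a proportional economy, the largest country can therefore bring about global free trade by declaring itself an open union, however small its share of the world is.

Our last theorem starts with no union. A \emph{regional economy} is a proportional economy in which every country is a set of regions. All regions have the same slope matrix. Their free trade import vectors have a common nonzero length and common pairwise inner products. An example is a world with one good per region and identical linear curves in separate markets, where each region has the same extra endowment of its own good. This is an endowment version of the competing importers model. A shortfall in place of the extra endowment gives the competing exporters model. Building countries from symmetric regions follows Krugman (1991) and Bond and Syropoulos (1996).

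\head{Theorem 4.5.} Consider a regional economy with no initial union.
\begin{enumerate}[(i)]
\item If every country has size below $3/5$, every SPE yields global free trade with probability one.
\item If a country has size above $3/5$, it never joins in any SPE, and global free trade has probability zero.
\end{enumerate}

By \eqref{two}, the dividing line is whether one country would win a tariff war against the rest of the world united. Winning against a divided world is not enough. The proof shows that, among three or more blocs, the two smallest always lose. At least one of them is an outsider.

\section{A Numerical Example}

Consider a regional economy with eight regions. One large country has four regions, and four small countries have one each. Table~1 reports the scaled gain $2w_l/y_l$ when $r$ small countries are in the union. The values come from \eqref{regional}.

\begin{table}[h]
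\centering
\begin{tabular}{ccrrr}
\toprule
$r$ & Union's size & Union & Small outsider & Large country\\
\midrule
1 & $1/8$ & $-0.573$ & $-0.573$ & $0.215$\\
2 & $1/4$ & $-0.398$ & $-0.705$ & $0.153$\\
3 & $3/8$ & $-0.289$ & $-1.001$ & $0.018$\\
4 & $1/2$ & $-0.250$ & -- & $-0.250$\\
\bottomrule
\end{tabular}
\caption{Gains relative to global free trade. The first row is the tariff war among all five countries.}
\end{table}

The large country wins the tariff war, so it would veto a multilateral move to free trade. It still wins against a union of two or three small countries. At those stages, however, a small outsider loses. Once all four small countries have joined, the large country loses too. There is no deadlock, and every SPE ends in free trade.

To illustrate Theorem~4.4, take a union of size $0.18$, one outsider of size $0.26$, and any other outsiders of size at most $0.18$. The only positive term in \eqref{phi} is about $0.605$, which is less than $0.82$. This union is a critical mass for every trade pattern.

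\section{Discussion}

\subsection{Open Regionalism}

Kemp and Wan (1976) show that a customs union can be enlarged up to the whole world without harming anyone, using transfers and a suitable external tariff. Transfers are also central in Konishi et al.\ (2003), in the bargaining models of Aghion et al.\ (2007) and Seidmann (2009), and in the general coalition formation process of Heitzig (2026). Theorem~4.1 needs none. In return, the move to free trade need not be a Pareto improvement, as Section~5 shows.

Without transfers, Goyal and Joshi (2006) and Furusawa and Konishi (2007) show that global free trade is pairwise stable among symmetric countries. Saggi et al.\ (2013) study asymmetric customs unions with three countries. They find that the tariff restriction of Article XXIV does not make multilateral liberalization more attractive. Zissimos and Vines (2000) and Mr\'azov\'a et al.\ (2013) also question that article. Theorem~4.3 shows that the restriction can defeat open access however large the union is.

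Our process resembles the domino theory of Baldwin (1995), in which each enlargement raises the pressure to join. We assume no such monotonicity, because outsiders look ahead to the final outcome. Barrett (1997) and Nordhaus (2015) induce participation in environmental agreements by trade sanctions. Here the ordinary optimal tariff plays that role.

\subsection{Import Tariffs Only}

Okada and Shirata (2021) allow no export taxes. In their trade structure, one half of the world is enough even with this restriction, and no bound on the variation of slopes is needed.

Let there be $R$ regions and $R$ goods with separate markets. Region $r$ is the only exporter of good $r$, with export supply $X$. Every other region has import demand $D$ for that good. The functions $X$ and $D$ are continuously differentiable bijections of $\mathbb R$ with $X'>0>D'$, and imports are positive under free trade. Countries are arbitrary sets of regions, and the only instruments are nonnegative import tariffs. Okada and Shirata's economy has one region per country, $D(p)=a-2p$ and $X(p)=(2+\lambda)p-a$.

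\head{Proposition 6.1.} In this economy, suppose that the initial union contains at least half of the regions and that the final union sets its tariffs optimally. Then all countries join in every SPE, whatever tariffs the outsiders set.
\gap

Since every good has one origin, this allows any network of FTAs among the outsiders.

\subsection{Income Effects}

Small income effects change the sufficient share only slightly. Suppose that each outsider and the union have a representative consumer whose utility over $(m,m^0)$ is smooth and has a positive derivative in $m^0$. Fix a free trade equilibrium, with price $p^*$ and imports $x_j$.

Redefine $-V_j(q)$ as the least value of $q\cdot m+m^0$ that gives outsider $j$ its free trade utility. Let $M(p)$ be the outsiders' total imports at given taxes, with revenue rebated, and let $-S$ be its Jacobian. Let $m_L(q,\rho)$ be the union's import demand at domestic price $q$ and tax revenue $\rho$. Assume that these functions are smooth, that $S$ is invertible, and that at all arguments and for all vectors $v$,
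\begin{equation}
\begin{gathered}
\sum_{j\in T}\nabla^2V_j\preceq(1-\alpha)I,\qquad v\cdot S^{-1}v\ge\frac{|v|^2}{1-\alpha},\\
-v\cdot\frac{\partial m_L}{\partial q}v\ge\alpha|v|^2,\qquad\left|\frac{\partial m_L}{\partial\rho}\right|\le\sigma.
\end{gathered}
\label{inc}
\end{equation}

\head{Proposition 6.2.} Assume \eqref{inc} and $\sum_{j\in T}x_j\ne0$. Suppose that the union's taxes induce its optimal world price $p$, and put $\theta=\sigma|M(p)|/\alpha$. If $\theta<1$ and
\[
\alpha>\frac1{1+\sqrt{2(1-\theta)}},
\]
then some outsider is strictly worse off than under free trade.
\gap

Such a union is not a deadlock. At $\theta=0$ the bound equals $\sqrt2-1$.

\section{Conclusion}

In a smooth quasi-linear competitive world, an open customs union with optimal trade taxes and a market share above $\sqrt2-1$ brings about global free trade. It needs no transfers, and no smaller share works in all such economies. The case for open access without consent thus extends to asymmetric countries, provided that the union may use its joint market power.

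Our results assume that members do not withdraw. The main theorem also assumes one world market for each good, which excludes transport costs and rules of origin. We do not know the critical mass when these assumptions are relaxed.

\newpage
\section*{Appendices}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\counterwithout{equation}{section}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\beta=1-\alpha$ throughout.

\section{Proof of Theorem 3.1}

Let $m=M(p)$, $d=x-m$ and $V_T=\sum_{j\in T}V_j$. For every vector $q$ we have $U_j(m_j)\le V_j(q)+q\cdot m_j$. Hence, by \eqref{gain},
\[
\sum_{j\in T}w_j\le V_T(q)-V_T(p^*)+(q-p)\cdot m.
\]
Take $q=p^*+d/\beta$. Since $\nabla V_T(p^*)=-x$ and $\nabla^2V_T\preceq\beta I$,
\begin{equation}
\begin{aligned}
V_T(q)-V_T(p^*)+(q-p)\cdot m
&\le-\frac{x\cdot d}{\beta}+\frac{|d|^2}{2\beta}+\Big(\Delta+\frac d\beta\Big)\cdot m\\
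&=\Delta\cdot m-\frac{|d|^2}{2\beta}.
\end{aligned}
\label{dual}
\end{equation}

The union imports $-x$ at the price $p^*$ and $-m$ at the price $p+t_L$. Let $K$ be the average of $\sum_{i\in L}B_i$ over the segment between these prices. Then $K\succeq\alpha I$ and $d=K(\Delta-t_L)$. By \eqref{foc},
\begin{equation}
\Delta=K^{-1}d-S^{-1}m.
\label{delta}
\end{equation}
The operator norm of $K^{-1}$ is at most $1/\alpha$, and $S^{-1}\succeq I/\beta$. Substituting \eqref{delta} into \eqref{dual} and using $\sqrt2\,|m||d|\le|m|^2+|d|^2/2$, we obtain
\begin{equation}
\sum_{j\in T}w_j\le\frac{|m||d|}{\alpha}-\frac{|m|^2}{\beta}-\frac{|d|^2}{2\beta}
\le-\Big(\frac1\beta-\frac1{\sqrt2\,\alpha}\Big)\Big(|m|^2+\frac{|d|^2}2\Big).
\label{quad}
\end{equation}
The first factor in parentheses is positive because $\alpha>\sqrt2-1$. The Cauchy--Schwarz inequality gives $|x|^2\le(|m|+|d|)^2\le3(|m|^2+|d|^2/2)$. This proves \eqref{main}.

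Suppose that $\sum_{j\in T}w_j=0$. Then $m=d=0$ by \eqref{quad}, so $t_L=0$ by \eqref{foc} and $p=p^*$ by \eqref{delta}. At this price, \eqref{gain} gives $w_j\le0$, with equality only if $m_j=x_j$. Thus $m_j(p^*+t_j)=m_j(p^*)$, and $t_j=0$, for every outsider. Q.E.D.

\section{Proof of Lemma 3.1}

\textbf{Part (i):} Given the other taxes, the world price is an affine bijective function of $t_l$. Bloc $l$'s objective, which has the form \eqref{obj}, is strictly concave in that price. The first-order condition $(I-B_l)t_l=m_l$ is therefore necessary and sufficient.

Since $m_l=x_l+B_l(\Delta-t_l)$, this condition reads $t_l=x_l+B_l\Delta$, and market clearing reads $\Delta=\sum_lB_lt_l$. Together they give
\begin{equation}
\Big(I-\sum_lB_l^2\Big)\Delta=\sum_lB_lx_l.
\label{solve}
\end{equation}
The matrix on the left equals $\sum_lB_l(I-B_l)$ and is positive definite. So there is exactly one solution. Summing $t_l=x_l+B_l\Delta$ yields $\sum_lt_l=\Delta$.

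As utility is quadratic,
\begin{equation}
w_l=\Delta\cdot m_l-\tfrac12(m_l-x_l)\cdot B_l^{-1}(m_l-x_l)
\label{wq}
\end{equation}
at any taxes. Substituting $m_l=(I-B_l)t_l$ and $m_l-x_l=B_l(\Delta-t_l)$ gives \eqref{wl}.

\noindent\textbf{Part (ii):} The vectors $x_l=t_l-B_l\Delta$ sum to zero. The first-order conditions and market clearing hold by construction.

\noindent\textbf{Part (iii):} For $B_l=yI$, substituting $t_l=x_l+y\Delta$ into \eqref{wl} gives
\begin{equation}
2w_l=(1-y^2)\left(2x_l\cdot\Delta+y|\Delta|^2\right)-y|x_l|^2.
\label{wp}
\end{equation}
With two blocs, \eqref{solve} gives $\Delta=\frac{2y-1}{2y(1-y)}x_l$, and \eqref{two} follows. Q.E.D.

\section{Proof of Theorem 4.1}

Fix an SPE and a history at which a roll call begins with union $L$. We prove by induction on the number of outsiders that global free trade follows with probability one and that every country's gain is zero. This is immediate if $L=N$.

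Let $L\ne N$. By the induction hypothesis, any accession in this roll call gives every country zero gain. Let $\pi$ be the probability that all outsiders decline, and let $\omega_j$ be outsider $j$'s gain in that event, including transfers. Its expected gain is $\pi\omega_j$. It can secure zero by joining when called, so
\begin{equation}
\pi\omega_j\ge0\quad\text{for every outsider }j.
\label{join}
\end{equation}
If $\pi=0$, we are done. If $\pi>0$, then $\sum_jw_j=\sum_j\omega_j\ge0$, because the transfers sum to zero. The union $L$ contains the initial union and so satisfies \eqref{share}. By Theorem~3.1, all taxes are zero. The members' gains are then zero. The $\omega_j$ are nonnegative and sum to zero, so they vanish as well. Q.E.D.

\section{Proof of Lemma 4.1}

Suppose that no $L'\supseteq L$ is a deadlock, and repeat the preceding induction. If $\pi>0$, then \eqref{join} gives $w_j\ge0$ for every outsider. Since the union is not a deadlock, all taxes are zero. Hence $L$ is a critical mass.

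Conversely, let $L'\supseteq L$ be a deadlock that is maximal under inclusion. By the first part, any accession to $L'$ leads to zero gains. Let every outsider decline in the first roll call from $L'$, and let any SPE be played after an accession. Each outsider obtains $w_j\ge0$, so this is an SPE. It does not yield global free trade. Q.E.D.

\section{Proof of Theorem 4.2}

We use Theorem~4.4, whose proof does not depend on this one. Choose $k\ge2$ with $\beta/(k-1)\le\min\{\alpha,\varepsilon\}$. There are $k$ outsiders and $k+1$ goods. Markets are separate, so Lemma~3.1 applies market by market and gains add across markets.

\noindent\textit{Step 1.} Let $0<\eta<\min\{\alpha,\varepsilon\}$. In market $g\le k$, the union has slope $\alpha$, outsider $g$ has slope $\eta$, and each other outsider has slope $(\beta-\eta)/(k-1)$. Assign the tax $u$ to the union, $v$ to outsider $g$ and $1/\alpha$ to each other outsider, where
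\[
u+v=1-\frac{k-1}{\alpha},\qquad \alpha u+\eta v=1-\frac{\beta-\eta}{\alpha}.
\]
This system has a unique solution since $\eta\ne\alpha$. Choose the trade pattern given by Lemma~3.1(ii), so that these are the Nash taxes and $\Delta=1$. By \eqref{wl}, the outsiders' total gain in the market is
\[
\Gamma(\eta)=1-u-\frac12\Big(\beta+\frac{\beta-\eta}{\alpha^2}+\eta v^2\Big).
\]
As $\eta\to0$, the tax $v$ stays bounded and $1-u\to\beta^2/\alpha^2$. Hence
\[
\Gamma(\eta)\to\frac{\beta(1-2\alpha-\alpha^2)}{2\alpha^2},
\]
which is positive because $\alpha<\sqrt2-1$. Fix $\eta$ with $\Gamma(\eta)>0$.

These $k$ markets are invariant under simultaneous permutations of outsiders and goods. When $r<k$ outsiders have joined, each remaining outsider therefore has the same gain $\omega(r)$ from them, which depends only on $r$. In particular, $\omega(0)=\Gamma(\eta)>0$.

\noindent\textit{Step 2.} The last market removes ties. In it, the union has slope $\alpha$ and free trade imports $-k\xi$, where $\xi>0$. Each outsider has slope $\beta/k$ and free trade imports $\xi$. When $r<k$ outsiders have joined, each remaining one gains $\xi^2h(r)$ in this market, where $h(r)$ does not depend on $\xi$.

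The taxes in this market are not all zero, since zero taxes imply a zero trade pattern by \eqref{nash}. Taken alone, the market is a proportional economy whose largest bloc is the union. By Theorem~4.4 and Lemma~4.1, some outsider loses in it. Hence $h(r)<0$. For small $\xi$, the total gain $\tilde\omega(r)=\omega(r)+\xi^2h(r)$ is nonzero for all $r<k$, and $\tilde\omega(0)>0$.

\noindent\textit{Step 3.} Let $r^*$ be the largest $r<k$ with $\tilde\omega(r)>0$. No union with more than $r^*$ new members is a deadlock. When exactly $r^*$ have joined, a further accession therefore gives zero gain by Lemma~4.1. The last outsider in the roll call strictly prefers to decline, and by backward induction so does every earlier one. Countries join one at a time, so at most $r^*$ ever join. Taxes in the last market are then not all zero. Q.E.D.

\section{Proof of Theorem 4.3}

The union has $k$ identical members, each with slope $\alpha/k$ and free trade imports $1/k$. The outsider has slope $\beta$ and free trade imports $-1$.

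\noindent\textbf{Part (i):} Since $\alpha>3/5$, \eqref{two} gives $w_L>0$. Each member gains $w_L/k$ if the outsider is rejected and zero if it is admitted. Voting for admission is weakly dominated, so the outsider is never admitted.

\noindent\textbf{Part (ii):} Without a union, \eqref{nash} and \eqref{solve} give each member the tax $(1+\alpha\Delta)/k$, where
\[
\Delta=\frac{\alpha/k-\beta}{1-\beta^2-\alpha^2/k}.
\]
So the cap tends to zero as $k\to\infty$.

Given the union's tax $t_L$, the outsider can choose any export volume $e$. The union's demand then implies $\Delta=t_L-(1-e)/\alpha$, and by \eqref{wq} the outsider gains
\[
\frac{e(1-e)}{\alpha}-\frac{(1-e)^2}{2\beta}-t_Le.
\]
Fix $e$ slightly below one, so that this is positive at $t_L=0$. For large $k$ it is positive at every $t_L$ allowed by the cap. The outsider thus has a positive gain in any equilibrium of the capped tariff game, and it declines to join. Q.E.D.

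\section{Proof of Theorem 4.4}

For each country $j$, define the interval
\[
J_j=\{\tau:2\tau\ge y_j(1+\tau^2)\}=\left[\frac{1-\sqrt{1-y_j^2}}{y_j},\ \frac{1+\sqrt{1-y_j^2}}{y_j}\right].
\]
It consists of positive numbers and contains $y_j$ and $1$. The number $\Phi(L)$ is the maximum of $\sum_{j\notin L}(y_j-y_L)\tau_j$ over $\tau_j\in J_j$.

\noindent\textit{Step 1. If $L$ is a deadlock for some trade pattern, then $\Phi(L)\ge1-y_L$.}
If $\Delta=0$, then \eqref{wl} and $w_j\ge0$ force $t_j=0$ for every outsider, and \eqref{nash} gives $t_L=0$. This is impossible in a deadlock, so $\Delta\ne0$.

Put $\tau_l=\Delta\cdot t_l/|\Delta|^2$ for each bloc. Since $|t_j|^2\ge\tau_j^2|\Delta|^2$, \eqref{wl} and $w_j\ge0$ imply $\tau_j\in J_j$. By \eqref{nash}, $\sum_l\tau_l=\sum_ly_l\tau_l=1$. Eliminating $\tau_L$ gives
\begin{equation}
\sum_{j\notin L}(y_j-y_L)\tau_j=1-y_L,
\label{tau}
\end{equation}
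which proves the claim.

\noindent\textit{Step 2. If $\Phi(L)\ge1-y_L$, then $L$ is a deadlock for some trade pattern.}
The left side of \eqref{tau} is less than $1-y_L$ when all $\tau_j=1$, and its maximum is $\Phi(L)$. By continuity, \eqref{tau} has a solution with $\tau_j\in J_j$. Take any $\Delta\ne0$, and set $t_j=\tau_j\Delta$ and $t_L=(1-\sum_j\tau_j)\Delta$. Then $\sum_lt_l=\sum_ly_lt_l=\Delta$. By Lemma~3.1(ii), these are the Nash taxes for some trade pattern. They are not all zero, and \eqref{wl} gives $w_j\ge0$ for every outsider.

\noindent\textit{Step 3. If $L$ satisfies \eqref{phi}, so does every union $L'=L\cup\{k\}\ne N$.}
Suppose instead that $\Phi(L')\ge1-y_{L'}>0$, and let $(\tau_j)_{j\notin L'}$ attain $\Phi(L')$. Some outsider $j$ has $y_j>y_{L'}$. Its $\tau_j$ is the upper end of $J_j$, so $\tau_j\ge1/y_j\ge1/(1-y_L)\ge1+y_L$. Choosing $\tau_k=y_k\in J_k$, we get
\begin{align*}
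\Phi(L)&\ge\Phi(L')+y_k\sum_{j\notin L'}\tau_j+(y_k-y_L)y_k\\
&\ge(1-y_L-y_k)+y_k(1+y_L)-y_Ly_k=1-y_L,
\end{align*}
a contradiction.

If \eqref{phi} holds, Steps 1 and 3 show that no union containing $L$ is a deadlock for any trade pattern. If it fails, Step 2 makes $L$ a deadlock for some trade pattern. Lemma~4.1 gives the equivalence. Finally, every term of $\Phi(L)$ with $y_j\le y_L$ is nonpositive. Q.E.D.

\section{Proof of Theorem 4.5}

Let there be $R$ regions, with free trade import vectors $\xi_r$. These sum to zero, so the assumptions imply $\xi_r\cdot\xi_s=c(\delta_{rs}-1/R)$ for some $c>0$, where $\delta_{rs}$ is the Kronecker delta. All blocs' gains are proportional to $c$, so we may take $c=1/R$. For any partition into two or more blocs, we then have $x_l\cdot x_k=y_l\delta_{lk}-y_ly_k$. Put
\[
\mu=\sum_ky_k(1-y_k),\qquad\nu=\sum_ky_k(1-y_k)^2.
\]
Consider a bloc $l$ of size $y$, and let $z=1-y$. By \eqref{solve}, $\Delta=\sum_ky_kx_k/\mu$. Hence
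\[
x_l\cdot\Delta=\frac{y(\mu-z)}{\mu},\qquad|\Delta|^2=\frac{\nu-\mu^2}{\mu^2},\qquad|x_l|^2=yz.
\]
Substituting into \eqref{wp} gives
\begin{equation}
\frac{2w_l}{y}=\frac{1-y^2}{\mu}\,F,\qquad F=\frac\nu\mu+\frac{\mu}{1+y}-2z.
\label{regional}
\end{equation}
Every other bloc $k$ has $1-y_k\ge y$, and therefore $\mu\ge2yz$.

\noindent\textit{Step 1. Among three or more blocs, the two smallest have negative gains.}
Let $l$ be one of them. Then $y<1/2$, and at most one bloc is smaller than $l$. Since $y_k(y-y_k)\le y^2/4$,
\[
\mu-z=\sum_ky_k(y-y_k)\le\frac{y^2}4,\qquad
\nu-z\mu=\sum_ky_k(1-y_k)(y-y_k)\le\frac{y^2}4.
\]
Also $\mu\ge2yz\ge y$, so $\nu/\mu\le z+y/4$. It follows that
\[
F\le\frac y4-z+\frac{z+y^2/4}{1+y}=\frac{3y(2y-1)}{4(1+y)}<0.
\]

\noindent\textit{Step 2. A bloc of size above $3/5$ has a positive gain in every partition into two or more blocs.}
We have
\[
2\nu-\mu=1-3\sum_ky_k^2+2\sum_ky_k^3=6\sum_{i<j<k}y_iy_jy_k\ge0,
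\]
where the indices run over blocs. Together with $\mu\ge2yz$, this gives
\[
F\ge\frac12+\frac{2yz}{1+y}-2z=\frac{5y-3}{2(1+y)}>0.
\]

\noindent\textit{Step 3.} A union, possibly empty, whose outsiders all have size below $3/5$ is not a deadlock. With three or more blocs, one of the two losers in Step 1 is an outsider. With two blocs, an outsider loses by \eqref{two}. Lemma~4.1 now proves part (i).

Suppose that a country has size above $3/5$. If it joins, all remaining outsiders are smaller than $2/5$, so free trade follows and its gain is zero. If it always declines, its gain is positive by Step 2. Hence it never joins. Its gain is then positive, so the outcome is not global free trade. Q.E.D.

\section{Proof of Proposition 6.1}

Let $u$ be an importing region's utility in one market, so that $u'=D^{-1}$. Let $z^*=D(p^*)>0$ and $v^*=u(z^*)-p^*z^*$. Suppose that $k\le R-1$ regions import $z$ each while the others trade freely. The world price $P_k(z)$ solves $X(P)-(R-1-k)D(P)=kz$. It has a positive derivative, and $P_k(z^*)=p^*$. Define
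\[
\gamma_k=\max_z\{u(z)-P_k(z)z\}-v^*.
\]
For $z\le0$ or $z\ge z^*$, the maximand is at most $u(z)-p^*z\le v^*$. At $z^*$ it equals $v^*$ and has a negative derivative. So $\gamma_k>0$, and the maximum is attained in $(0,z^*)$. For $z$ in this interval, $D(P_k(z))>z$, which implies $P_{k+1}(z)<P_k(z)$. Hence $\gamma_k$ increases with $k$.

Let the union have $c$ regions, where $R/2\le c<R$. In each of the $c$ markets for its exports, its own regions trade freely. By the concavity of $u$, the outsiders' total gain there is at most $(R-c)\gamma_{R-c}$.

Consider one of the other $R-c$ markets, and let $z$ attain $\gamma_c$. The outsiders' tariffs can only reduce their demand. The union can therefore import $z$ per region at a world price $P\le P_c(z)$, using the positive tariff $u'(z)-P$. Its optimal gain is thus at least $c\gamma_c>0$. Quantities then differ from those under free trade, since otherwise the world price would be $p^*$ and this gain would be zero. So world surplus falls, and the outsiders' total gain is less than $-c\gamma_c$.

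Summing over markets, the outsiders gain less than $c(R-c)(\gamma_{R-c}-\gamma_c)\le0$. In the induction of Appendix~A.3, \eqref{join} now forces $\pi=0$ at every stage. Q.E.D.

\section{Proof of Proposition 6.2}

Define $x$, $m$, $d$ and $V_T$ as in Theorem~3.1 and its proof. Suppose that every outsider obtains at least its free trade utility. Its net imports are $(m_j,-p\cdot m_j)$, so $V_j(q)+(q-p)\cdot m_j\ge0$ for all $q$. We also have $V_j(p^*)=0$ and $\nabla V_j(p^*)=-x_j$. Thus \eqref{dual} applies and gives
\[
0\le\Delta\cdot m-\frac{|d|^2}{2\beta}.
\]

The union chooses $p$ to maximize its utility of $(-M(p),\,p\cdot M(p))$. Its marginal rates of substitution equal $p+t_L$, so the first-order condition is $S^{\top}t_L=-m$. Its revenue is therefore
\[
\rho=-t_L\cdot m=m\cdot S^{-1}m\ge|m|^2/\beta.
\]
Average the derivatives of $m_L$ over the segment from $(p^*,0)$ to $(p+t_L,\rho)$. This gives $d=K(\Delta-t_L)+\rho h$, where $|h|\le\sigma$ and $v\cdot Kv\ge\alpha|v|^2$ for all $v$. The operator norm of $K^{-1}$ is at most $1/\alpha$, so
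\[
\Delta\cdot m=-\rho+m\cdot K^{-1}(d-\rho h)\le\frac{|m||d|}{\alpha}-(1-\theta)\rho.
\]
Combining these inequalities,
\[
0\le\frac{|m||d|}{\alpha}-\frac{(1-\theta)|m|^2}{\beta}-\frac{|d|^2}{2\beta}.
\]
The right side is a negative definite form in $(|m|,|d|)$, because $\alpha\sqrt{2(1-\theta)}>\beta$. Hence $m=d=0$ and $x=0$, a contradiction. Q.E.D.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{0.6ex}

Aghion, P., Antr\`as, P., and Helpman, E. (2007). Negotiating free trade. \emph{Journal of International Economics}, 73.

Aumann, R., and Myerson, R. (1988). Endogenous formation of links between players and of coalitions. In \emph{The Shapley Value}. Cambridge University Press.

Baldwin, R. (1995). A domino theory of regionalism. In \emph{Expanding Membership of the European Union}. Cambridge University Press.

Barrett, S. (1997). The strategy of trade sanctions in international environmental agreements. \emph{Resource and Energy Economics}, 19.

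Bergsten, C. F. (1997). Open regionalism. \emph{The World Economy}, 20.

Bond, E., and Syropoulos, C. (1996). The size of trading blocs: Market power and world welfare effects. \emph{Journal of International Economics}, 40.

Furusawa, T., and Konishi, H. (2007). Free trade networks. \emph{Journal of International Economics}, 72.

Goyal, S., and Joshi, S. (2006). Bilateralism and free trade. \emph{International Economic Review}, 47.

Graaff, J. de V. (1949). On optimum tariff structures. \emph{Review of Economic Studies}, 17.

Heitzig, J. (2026). Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.

Johnson, H. (1953). Optimum tariffs and retaliation. \emph{Review of Economic Studies}, 21.

Kemp, M., and Wan, H. (1976). An elementary proposition concerning the formation of customs unions. \emph{Journal of International Economics}, 6.

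Kennan, J., and Riezman, R. (1988). Do big countries win tariff wars? \emph{International Economic Review}, 29.

Konishi, H., Kowalczyk, C., and Sj\"ostr\"om, T. (2003). Free trade, customs unions, and transfers. Working paper.

Krugman, P. (1991). Is bilateralism bad? In \emph{International Trade and Trade Policy}. MIT Press.

Mr\'azov\'a, M., Vines, D., and Zissimos, B. (2013). Is the GATT/WTO's Article XXIV bad? \emph{Journal of International Economics}, 89.

Nordhaus, W. (2015). Climate clubs: Overcoming free-riding in international climate policy. \emph{American Economic Review}, 105.

Okada, A., and Shirata, Y. (2021). The formation of global free trade agreement. arXiv:2103.16118.

Raimondos-M{\o}ller, P., and Woodland, A. (2000). Tariff strategies and small open economies. \emph{Canadian Journal of Economics}, 33.

Riezman, R. (1999). Can bilateral trade agreements help induce free trade? CSGR Working Paper 44/99.

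Saggi, K., Woodland, A., and Yildiz, H. M. (2013). On the relationship between preferential and multilateral trade liberalization: The case of customs unions. \emph{American Economic Journal: Microeconomics}, 5.

Seidmann, D. (2009). Preferential trading arrangements as strategic positioning. \emph{Journal of International Economics}, 79.

Syropoulos, C. (2002). Optimum tariffs and retaliation revisited: How country size matters. \emph{Review of Economic Studies}, 69.

Yi, S.-S. (1996). Endogenous formation of customs unions under imperfect competition: Open regionalism is good. \emph{Journal of International Economics}, 41.

Zissimos, B., and Vines, D. (2000). Is the WTO's Article XXIV a free trade barrier? CSGR Working Paper 49/00.

\endgroup
\end{document}
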